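# Differentially Private Stochastic Convex Optimization under All Quantile Losses at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $(\varepsilon,\delta)$-differentially private (DP) learning under many quantile losses with one privacy budget. For a single level, Chen & Chua (2023) obtain excess generalization risk $O(1/\sqrt n+\sqrt{d\ln(1/\delta)}/(n\varepsilon))$. Dividing the budget among $m$ levels multiplies the second term by $\sqrt m$. We reduce this factor to $O(\ln 2m)$ for any weighted average of the levels, and we assume nothing about the conditional law of the response. A second algorithm controls the worst level in the whole interval $[0,1]$, with risk
$$O\Big(\frac{(\ln\ln n)^4}{\sqrt n}+\frac{\ln n\,\sqrt{(d+\ln n)\ln(1/\delta)}}{n\varepsilon}\Big).$$
Both algorithms run in polynomial time and return piecewise linear quantile predictors that never cross. The benchmark is the best bounded linear predictor at each level. We also prove a lower bound $\Omega(\sqrt d\ln m/(n\varepsilon))$ for arbitrary predictors when $m^2\le\min\{d,n\varepsilon/d\}$. Under concentrated privacy, it matches our privacy term up to a constant.

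## 1. Introduction

Minimizing the expected quantile loss $c_r(y-\theta^\top x)$, where $c_r(u)=ru^++(1-r)(-u)^+$, is the basic step in quantile regression and in feature-based inventory control. One level $r$ is seldom enough. A conditional distribution is described by all of its quantiles, and the level that a newsvendor needs changes with prices. When the data are private, every new fit ordinarily consumes more of the privacy budget.

The single-level problem is well understood. Chen & Chua (2023, Theorems 3.4 and 3.6) use convolution smoothing to reach the rate
$$\frac1{\sqrt n}+\frac{\sqrt d}{N},\qquad N:=\frac{n\varepsilon}{3\sqrt{\ln(1/\delta)}},\tag{1}$$
which is also the rate for general convex Lipschitz losses (Bassily et al. 2020). For generalized linear losses, Arora et al. (2022) show that the second term can be capped at $\widetilde O(N^{-1/2})$. Later work refines objective perturbation (Chen & Chua 2025) and treats high-dimensional distributed quantile regression (Shen et al. 2025).

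Without covariates, many quantiles can be released at a polylogarithmic extra cost (Kaplan et al. 2022, Lalanne et al. 2023, Imola et al. 2025). Those methods rely on the order of the real line: as $r$ increases, the quantile passes each record once. Regression hyperplanes need not be ordered, especially when the linear model is wrong, so a record can change sides many times. With covariates, the published tools we know of are composition and the private multiplicative weights method of Ullman (2015). Both lose a polynomial factor against (1), and the latter takes time exponential in $d$.

We restore the order separately at each $x$. During training, the $m$ linear predictions are pooled by isotonic regression, and gradients are evaluated at the pooled values. Ding et al. (2025) use this kind of update for non-private online calibration; see also Liu et al. (2026). Isotonic projection is known to improve the summed quantile loss (Fakoor et al. 2023), and the convex surrogate below is a discrete form of the dual objective of Carlier et al. (2016). Our observation is that pooling gives each record's gradient bounded variation across levels. The binary tree mechanism (Dwork et al. 2010, Chan et al. 2011) can then release all $m$ gradients together.

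### 1.1. Our Contributions

The first contribution extends (1) to any weighted set of $m$ levels, at the price of one factor $\ln 2m$ in the privacy term (Theorem 3.3). Its case $m=1$ is the bound of Chen and Chua. The second is a guarantee for every level simultaneously (Theorem 3.6). For this we let the pooling weights adapt, and we charge each level for the statistical complexity of its current predictor. Both results have dimension-free versions (Corollary 3.7). The third contribution shows that the logarithm is necessary (Theorem 3.8). Proofs are in Appendix A.

*Table 1. The privacy term of the excess risk.*

| Method | Levels | Privacy term |
|---|---|---|
| Chen & Chua (2023) | one | $\sqrt d/N$ |
| Composition | $m$ | $\sqrt{md}/N$ |
| Composition on a grid, then rounding | all | $(\sqrt d/N)^{2/3}$ |
| Ullman (2015), empirical risk | all | $\widetilde O(\min\{(d/N)^{1/2},(\sqrt d/N)^{1/3}\})$ |
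| Theorem 3.3 | weighted mean of $m$ | $\ln(2m)\sqrt d/N$ |
| Theorem 3.6 | worst of $m$ | $\ln(2m)\sqrt{d+\ln m}/N$ |
| Theorem 3.6 | all | $\ln n\,\sqrt{d+\ln n}/N$ |

For $m>1$ our predictors are not linear, so these results concern prediction rather than coefficient estimation. Non-crossing forces this choice, since two distinct linear functions always cross on a ball centered at the origin.

**Notation:** The dataset $\mathcal D$ consists of $n$ i.i.d. draws from an arbitrary distribution $\mathbb P$ with $\|x\|_2\le B_x$ and $y\in\mathbb R$. Comparators satisfy $\|\theta\|_2\le B_\theta$. We rescale to $B_x=B_\theta=1$; in general, every risk bound is multiplied by $B_xB_\theta$. The map $\mathsf P$ is the projection onto the Euclidean unit ball. The symbols $\lesssim$, $\gtrsim$ and $C$ involve absolute constants only.

## 2. Preliminaries

**Definition 2.1** (Privacy). Two datasets are neighbors if they differ in one record. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in S]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in S]+\delta$ for all neighbors and all events $S$. It is $\rho$-zero-concentrated DP ($\rho$-zCDP) if, for all neighbors and all $\alpha>1$, the order-$\alpha$ Rényi divergence between its two output laws is at most $\rho\alpha$.

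**Lemma 2.2** (Bun & Steinke 2016). *Adding $\mathcal N(0,s^2I)$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2s^2)$-zCDP. These parameters add under adaptive composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.*

We work with $0<\rho\le1$ and $N=n\sqrt\rho$. For $\varepsilon\le1$ and $\delta\le1/e$, the choice $\rho=\varepsilon^2/(9\ln(1/\delta))$ gives $(\varepsilon,\delta)$-DP and the value of $N$ in (1).

**Lemma 2.3** (Bousquet & Elisseeff 2002). *Suppose that replacing one record changes an algorithm's expected loss at any test point by at most $\tau$. Then its expected population loss exceeds its expected empirical loss by at most $\tau$.*

**Lemma 2.4** (Zinkevich 2003). *Let $\theta_1=0$ and $\theta_{t+1}=\mathsf P(\theta_t-\eta G_t)$, for arbitrary vectors $G_t$. Every $\theta$ in the unit ball satisfies $\sum_t\langle\theta_t-\theta,G_t\rangle\le\frac1{2\eta}+\frac\eta2\sum_t\|G_t\|_2^2$.*

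Our upper bounds use only the following structure.

**Condition 1** (Loss family). For $r\in[0,1]$, the loss of prediction $q$ is $\ell_r(q,y)=\phi_y(q)-rq$. Here $\phi_y$ is convex, $\phi_y(0)=0$, and the left derivative $\phi_y'$ takes values in $[0,1]$.

The choice $\phi_y(q)=(q-y)^+-(-y)^+$ gives $\ell_r(q,y)=c_r(y-q)-c_r(y)$. Subtracting $c_r(y)$ leaves excess risks unchanged and removes the need for moments of $y$.

For a predictor $q$, let $\mathcal L_r(q)=\mathbb E\,\ell_r(q(x),y)$, and let $\widehat{\mathcal L}_r(q)$ be its empirical version. We identify $\theta$ with the map $x\mapsto\theta^\top x$, and let $\theta_r^*$ minimize $\mathcal L_r$ over the unit ball. The excess generalization risk is
$$\mathcal E_r(q)=\mathcal L_r(q)-\mathcal L_r(\theta_r^*).$$
Chen and Chua assume that the unconstrained minimizer lies in the ball, and in that case the two benchmarks agree.

## 3. Private Algorithms with Isotonic Pooling

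We first record the properties of pooling. We then analyze one algorithm under two rules for its weights, and finish with the lower bound. Fix levels $0\le r_1<\dots<r_m\le1$.

### 3.1. Isotonic Pooling

For a probability vector $p$ with positive entries and $u\in\mathbb R^m$, define
$$\operatorname{iso}_p(u)=\arg\min_{q_1\le\dots\le q_m}\sum_jp_j(q_j-u_j)^2 .$$
The pool-adjacent-violators algorithm computes it in $O(m)$ operations.

**Lemma 3.1** (Properties of pooling). *Let $q=\operatorname{iso}_p(u)$, $g_j=\phi_y'(q_j)-r_j$ and $S_p(u,y)=\sum_jp_j(\phi_y(q_j)-r_ju_j)$. Then:*

1. *$\|q\|_\infty\le\|u\|_\infty$, $\|g\|_\infty\le1$ and $\sum_{j<m}|g_{j+1}-g_j|\le2$;*
2. *$\sum_jp_jg_j(q_j-u_j)\le0$;*
3. *$S_p(\cdot,y)$ is convex, has subgradient $(p_jg_j)_j$ at $u$, and satisfies*
$$\sum_jp_j\ell_{r_j}(q_j,y)\le S_p(u,y)\le\sum_jp_j\ell_{r_j}(u_j,y).$$

Part 1 is the source of the privacy saving. Without pooling, the variation of $g$ can be of order $m$.

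### 3.2. DP Isotonic Gradient Descent

Put $T=n^2$, $h=1+\lceil\log_2m\rceil$ and $\sigma^2=128h^2/\rho$.

The *tree release* of a sequence $a_1,\dots,a_m\in\mathbb R^{d+1}$ works as follows. Set $a_0=0$. For each dyadic interval $I\subseteq\{1,\dots,2^{h-1}\}$, add independent $\mathcal N(0,(\sigma^2/h)I_{d+1})$ noise to $\sum_{j\in I,\,j\le m}(a_j-a_{j-1})$. Estimate $a_j$ by adding the at most $h$ noisy sums in the binary decomposition of $\{1,\dots,j\}$. Each error is an isotropic centered Gaussian vector with coordinate variance at most $\sigma^2$, and it is independent of the input.

**Algorithm 1: DP Isotonic Gradient Descent (DP-IGD)**

**Input:** dataset $\mathcal D$, step size $\eta$, and a rule that chooses positive probability vectors $p_t$ from earlier releases and independent randomness.

Set $\theta_{1,j}=0$ for all $j$. For $t=1,\dots,T$:

1. Define $q_t(x)=\operatorname{iso}_{p_t}(\theta_{t,1}^\top x,\dots,\theta_{t,m}^\top x)$.
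2. For each $j$, compute
$$(G_{t,j},M_{t,j})=\frac1n\sum_i\big[\phi'_{y_i}(q_{t,j}(x_i))-r_j\big]\,\big(x_i,\;q_{t,j}(x_i)\big)\in\mathbb R^d\times\mathbb R .$$
3. Obtain $(\widetilde G_{t,j},\widetilde M_{t,j})_{j\le m}$ by a tree release of this sequence.
4. Set $\theta_{t+1,j}=\mathsf P(\theta_{t,j}-\eta\widetilde G_{t,j})$.

**Return** $\widehat q_j=\frac1T\sum_tq_{t,j}$ for $j=1,\dots,m$.

**Theorem 3.2.** *DP-IGD is $\rho$-zCDP. Its output satisfies $-1\le\widehat q_1(x)\le\dots\le\widehat q_m(x)\le1$ on the unit ball.*

**Theorem 3.3.** *Run DP-IGD with fixed weights $p_t=p$ and $\eta=1/(n\sqrt{11n+d\sigma^2})$. For every distribution $\mathbb P$,*
$$\mathbb E\sum_jp_j\,\mathcal E_{r_j}(\widehat q_j)\le\frac4{\sqrt n}+\frac{12\,(1+\lceil\log_2m\rceil)\sqrt d}{N}.$$

With fixed weights, DP-IGD is noisy subgradient descent on the surrogate $S_p$. The proof applies the stability argument of Bassily et al. (2020) to this surrogate. When $m=1$, pooling does nothing, the output is linear, and the bound is (1).

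### 3.3. Adaptive Weights

A small average does not control each level, because pooling can help one level at the expense of another. We therefore increase the weights of the levels that suffer, using the Hedge rule (Freund & Schapire 1997). The stability argument no longer applies, so we add a complexity penalty to the Hedge payoffs.

Let $n\ge16$ and $m\le n$. Put $\Lambda=\ln(4n^2)$ and $A=\lceil9\log_2\Lambda\rceil\lesssim\ln\ln n$. Given $p$ and vectors $\Theta=(\theta_1,\dots,\theta_m)$ in the unit ball, cut $[0,1]$ into consecutive intervals $J_1,\dots,J_m$ of lengths $p_1,\dots,p_m$. Define $\vartheta:\mathbb R\to\mathbb R^{d+1}$ to be $(\theta_j,0)$ on $J_j$, $(0,-1)$ on $[-1,0)$, $(0,1)$ on $(1,2]$, and zero elsewhere. Its one-sided averages at $s$ are
$$\Gamma_s^\pm(\tau)=e^\tau\int_0^{e^{-\tau}}\vartheta(s\pm v)\,dv,\qquad0\le\tau\le\Lambda.$$
The *increments of depth $k$* of such a curve are its increments over the $2^k$ equal subintervals of $[0,\Lambda]$. Let $W(p,\Theta,s)$ be the matrix whose rows are $\Gamma_s^-(0)$, $\Gamma_s^+(0)$, and the increments of both curves of depths $0,\dots,A$. Define the complexity
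$$\kappa(p,\Theta,s)=\|W(p,\Theta,s)\|_F^2 .$$

**Lemma 3.4.** *We have $\kappa\le2+16\Lambda^2$. If $s_j$ is uniform on the middle half of $J_j$, then $\sum_jp_j\,\mathbb E\,\kappa(p,\Theta,s_j)\lesssim A$.*

**Lemma 3.5.** *Write $q_j^{p,\Theta}(x)=\operatorname{iso}_p(\theta_1^\top x,\dots,\theta_m^\top x)_j$ and $\operatorname{gap}(q)=\sup_r|\mathcal L_r(q)-\widehat{\mathcal L}_r(q)|$. Let*
$$Z=\sup\Big\{\operatorname{gap}(q_j^{p,\Theta})-\frac{A^3\kappa(p,\Theta,s)}{\sqrt n}\Big\},$$
*where the supremum is over all $p$ with entries at least $n^{-2}$, all $\Theta$ and $j$, and all $s$ in the middle half of $J_j$. Then $\mathbb EZ\lesssim A^4/\sqrt n$.*

Thus $\kappa$ controls overfitting, and it is small on average under any weights. Hedge turns this average over levels into an average over time for each level. The penalty is computed from released quantities, so it costs no privacy.

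**Algorithm 2: Weight rule for DP-IGD**

Start with uniform $w_1$, and let $\beta=\sqrt{\ln2m}/(\sigma n)$. In round $t$, use $p_{t,j}=(1-1/n)w_{t,j}+1/(nm)$. After the release, draw $s_{t,j}$ uniformly from the middle half of the interval $J_j$ determined by $p_t$, and set
$$\pi_{t,j}=\frac{A^3\kappa(p_t,\Theta_t,s_{t,j})}{\sqrt n},\qquad\widetilde v_{t,j}=\widetilde M_{t,j}-\theta_{t,j}^\top\widetilde G_{t,j}+\pi_{t,j},\qquad w_{t+1,j}\propto w_{t,j}e^{\beta\widetilde v_{t,j}}.$$

**Theorem 3.6.** *Run DP-IGD with Algorithm 2 and $\eta=1/(\sigma n\sqrt{d+\ln m})$. For every distribution $\mathbb P$,*
$$\mathbb E\max_j\mathcal E_{r_j}(\widehat q_j)\lesssim\frac{(\ln\ln n)^4}{\sqrt n}+\frac{\ln(2m)\sqrt{d+\ln m}}N .$$
*In particular, take $m=n$ and $r_j=(2j-1)/(2n)$, and let $\widehat q_r$ be the predictor of the grid level nearest to $r$. Then $\widehat q_r(x)$ is nondecreasing in $r$, and*
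$$\mathbb E\sup_{r\in[0,1]}\mathcal E_r(\widehat q_r)\lesssim\frac{(\ln\ln n)^4}{\sqrt n}+\frac{\ln n\,\sqrt{d+\ln n}}N.\tag{2}$$

Under either rule, training and prediction take a number of arithmetic operations polynomial in $n$, $m$ and $d$. A random projection, as in Arora et al. (2022), removes the dimension from the bounds.

**Corollary 3.7.** *After a data-independent random projection, the privacy term in Theorem 3.3 can be replaced by $C\sqrt{\ln(2m)/N}$, and the privacy term in (2) by $C(\ln n)^{3/4}/\sqrt N$.*

### 3.4. Lower Bounds

**Theorem 3.8.** *Consider the quantile losses at levels $r_j=(2j-1)/(2m)$. Let $m\ge2$, $\varepsilon\le1$ and $m^2\le\min\{d,n\varepsilon/d\}$. Suppose that an algorithm returns arbitrary predictors $\widehat q_1,\dots,\widehat q_m$, and that it is either $\varepsilon^2$-zCDP or $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/\sqrt m$. Then for some $\mathbb P$,*
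$$\mathbb E\,\frac1m\sum_j\mathcal E_{r_j}(\widehat q_j)\gtrsim\frac{\sqrt d\,\ln m}{n\varepsilon}.$$

The proof is a fingerprinting argument in the style of Dwork et al. (2015), with a prior that spreads its variance over all frequency scales in $r$. The same logarithm appears in private prefix sums (Henzinger et al. 2023).

Under zCDP, the privacy terms of Theorems 3.3 and 3.6 are therefore optimal up to constants in this range. Under approximate DP, a factor $\sqrt{\ln(1/\delta)}$ separates the bounds. Even there, (1) cannot hold unchanged for all levels. For $d\asymp n^{1/3}$, $\varepsilon=n^{-1/2}$, $\delta=n^{-2}$ and $m\asymp n^{1/12}$, the lower bound exceeds (1) by a factor of order $\sqrt{\ln n}$.

## 4. Applications

### 4.1. The Private Quantile Process

Since the predictions do not cross, they define a conditional distribution: the law of $\widehat q_U(x)$ for $U$ uniform on $[0,1]$. Its continuous ranked probability score at $(x,y)$ is $2\int_0^1c_r(y-\widehat q_r(x))\,dr$. Applying Theorem 3.3 with uniform weights on the grid of Theorem 3.6, and rounding as in Appendix A.6, gives the following bound on the excess score.

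**Corollary 4.1.** *There is a polynomial-time $(\varepsilon,\delta)$-DP estimator of the conditional distribution such that, for every $\mathbb P$,*
$$\mathbb E\int_0^1\mathcal E_r(\widehat q_r)\,dr\lesssim\frac1{\sqrt n}+\frac{\ln n\,\sqrt{d\ln(1/\delta)}}{n\varepsilon}.$$

### 4.2. The Private Newsvendor with Changing Costs

With unit underage and overage costs $c_u,c_o>0$, an order $q$ costs $(c_u+c_o)\,c_r(y-q)$, where $r=c_u/(c_u+c_o)$. Let $\mathcal C(c_u,c_o)$ be the expected cost of ordering $\widehat q_r(x)$ minus that of the best linear rule in the ball.

**Corollary 4.2.** *The single release of Theorem 3.6 bounds $\mathbb E\sup_{c_u,c_o}\mathcal C(c_u,c_o)/(c_u+c_o)$ by a constant times the right side of (2).*

The supremum is inside the expectation, so the costs may be chosen after the release and may depend on it. Condition 1 also covers a fixed convex Lipschitz mismatch cost, with any number of pieces, plus a unit purchase price ranging over a bounded interval. Such a family has the form $\phi_y(q)-rq$ after rescaling.

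## 5. Conclusions and Future Directions

All quantile levels can be learned under one privacy budget with logarithmic overhead and without a linear model for the data. The factor $\ln m$ is sharp under zCDP in the range of Theorem 3.8. We do not know whether the factor $(\ln\ln n)^4$ in the worst-level bound can be removed. The exact logarithmic overhead also remains open for small $d$, in the dimension-free regime, and as a joint function of $m$ and $\delta$.

## A. Proofs for Section 3

We write $\theta_j^*=\theta_{r_j}^*$, $\xi_{t,j}=\widetilde G_{t,j}-G_{t,j}$ and $\zeta_{t,j}=\widetilde M_{t,j}-M_{t,j}$.

### A.1. Proof of Lemma 3.1

If $v$ is nondecreasing, then $q+tv$ is feasible for $t\ge0$. For any function $\psi$, the vector $(q_j+t\psi(q_j))_j$ is feasible for small $|t|$. Optimality of $q$ therefore gives the standard relations
$$\sum_jp_j(u_j-q_j)v_j\le0,\qquad\sum_jp_j(u_j-q_j)\psi(q_j)=0.\tag{3}$$

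Taking $\psi$ to be the indicator of a point shows that each $q_j$ is a weighted average of entries of $u$. The sequences $(\phi_y'(q_j))_j$ and $(r_j)_j$ are both nondecreasing and lie in $[0,1]$. This proves part 1.

By (3), $\sum_jp_jg_j(q_j-u_j)=\sum_jp_jr_j(u_j-q_j)\le0$. This is part 2, and it also gives the lower bound on $S_p$. For the upper bound, sum the inequalities $\phi_y(u_j)\ge\phi_y(q_j)+\phi_y'(q_j)(u_j-q_j)$ with weights $p_j$, and use (3).

Finally, let $\bar q=\operatorname{iso}_p(\bar u)$. Convexity, the first relation in (3) for $\bar u$, and the second for $u$ give
$$\sum_jp_j[\phi_y(\bar q_j)-\phi_y(q_j)]\ge\sum_jp_j\phi_y'(q_j)(\bar q_j-q_j)\ge\sum_jp_j\phi_y'(q_j)(\bar u_j-u_j).$$
Hence $S_p(\bar u,y)\ge S_p(u,y)+\sum_jp_jg_j(\bar u_j-u_j)$ for all $u,\bar u$. This proves convexity and identifies the subgradient. □

### A.2. Proof of Theorem 3.2

Fix the earlier releases. One record contributes $a_j=g_j\cdot(x,q_j)$ to the average in step 2. Start each sequence from $0$. By Lemma 3.1, $(g_jx)_j$ has total variation at most $3$, and $(g_jq_j)_j$ has total variation at most $1+2+2$. Hence $\sum_j\|a_j-a_{j-1}\|_2\le8$.

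The record's contribution to each of the $h$ layers of the tree thus has Euclidean norm at most $8/n$. The whole tree has sensitivity at most $16\sqrt h/n$. By Lemma 2.2, one round costs
$$\frac{256h/n^2}{2\sigma^2/h}=\frac\rho T,$$
and composition gives $\rho$-zCDP. Each $q_t(x)$ is ordered and lies in $[-1,1]^m$, so the same holds for the average. □

### A.3. Proof of Theorem 3.3

Use the inner product $\langle\Theta,\Theta'\rangle_p=\sum_jp_j\theta_j^\top\theta_j'$. By Lemma 3.1, the function $f(\Theta;x,y)=S_p((\theta_j^\top x)_j,y)$ is convex. Its subgradient $(g_jx)_j$ has $\|\cdot\|_p$-norm at most $1$, so $f$ is $1$-Lipschitz. Let $F$ and $\widehat F$ be its population and empirical means. Then $G_t=(G_{t,j})_j$ is a subgradient of $\widehat F$ at $\Theta_t$.

*Optimization.* Apply Lemma 2.4 to each level and average with weights $p_j$. The noise is centered and independent of the past, so
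$$\frac1T\sum_t\mathbb E\big[\widehat F(\Theta_t)-\widehat F(\Theta^*)\big]\le\frac1{2\eta T}+\frac\eta2(1+d\sigma^2),\qquad\Theta^*=(\theta_j^*)_j .$$

*Stability.* Run the algorithm on two neighboring datasets with the same noise, and put $\Delta_t=\|\Theta_t-\Theta_t'\|_p$. The subgradients of the $n-1$ shared losses are monotone, so $\langle G_t-G_t',\Theta_t-\Theta_t'\rangle_p\ge-2\Delta_t/n$. Also $\|G_t-G_t'\|_p\le2$. Since projection is nonexpansive,
$$\Delta_{t+1}^2\le\Delta_t^2+4\eta\Delta_t/n+4\eta^2 .$$
With $T=n^2$, the maximum $\Delta=\max_{t\le T}\Delta_t$ satisfies $\Delta^2\le4\eta n\Delta+4\eta^2n^2$. Thus $\Delta\le5\eta n$, and Lemma 2.3 gives $\mathbb E[F(\Theta_t)-\widehat F(\Theta_t)]\le5\eta n$.

*Conclusion.* Jensen's inequality and part 3 of Lemma 3.1 give
$$\sum_jp_j\mathcal L_{r_j}(\widehat q_j)\le\frac1T\sum_tF(\Theta_t),\qquad\mathbb E\widehat F(\Theta^*)\le\sum_jp_j\mathcal L_{r_j}(\theta_j^*).$$
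The expected weighted excess risk is therefore at most
$$\frac1{2\eta n^2}+\frac\eta2(11n+d\sigma^2)=\frac{\sqrt{11n+d\sigma^2}}n\le\frac4{\sqrt n}+\frac{12h\sqrt d}N.\qquad□$$

### A.4. Proof of Lemma 3.4

The curves $\Gamma_s^\pm$ lie in the unit ball. Their derivatives are $\Gamma_s^\pm(\tau)-\vartheta(s\pm e^{-\tau})$ almost everywhere, so they are $2$-Lipschitz. For either curve,
$$\text{the squared norms of the increments of depth }k\text{ sum to at most }4\Lambda^22^{-k}.\tag{4}$$
This gives $\kappa\le2+16\Lambda^2$.

The weighted expectation in the lemma is at most $2\int_0^1\kappa(p,\Theta,s)\,ds$. As a function of $s$, $\Gamma_s^\pm(\tau)$ has Fourier transform $\widehat\vartheta(\omega)\mu(\pm\omega e^{-\tau})$, where $\mu(v)=\int_0^1e^{ivt}dt$. Both $|\mu(v)|$ and $|\mu'(v)|$ are at most $C/(1+|v|)$. For $0\le v<v'$, it follows that
$$|\mu(v')-\mu(v)|^2\lesssim\frac{\min\{1,v'-v\}}{(1+v)^2}\lesssim\int_v^{v'}\frac{dt}{(1+t)^2}.$$
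Moreover, $\mu(-v)=\overline{\mu(v)}$. The squared increments of $\tau\mapsto\mu(\pm\omega e^{-\tau})$ over any partition therefore sum to at most a constant, uniformly in $\omega$.

By Plancherel's identity, each depth contributes at most $C\int\|\vartheta\|_2^2\le3C$ to the integral of $\kappa$. There are $A+1$ depths, and the two initial rows contribute at most $2$. □

### A.5. Proof of Lemma 3.5

We use two standard facts about a seminorm $\|\cdot\|$ on a finite-dimensional Euclidean space.

- **Dual Sudakov inequality** (Ledoux & Talagrand 1991, Section 3.3). If $G$ is standard Gaussian, the Euclidean unit ball is covered by at most $\exp(C(\mathbb E\|G\|/t)^2)$ seminorm balls of radius $t$.
- **Generic chaining** (Talagrand 2014, Section 2.2). Let $X$ be a continuous process with $X(0)=0$ and $\Pr(|X(a)-X(b)|>t\|a-b\|)\le2e^{-t^2/2}$. Let $U_0=\{0\}$ and $\ln|U_l|\lesssim2^l$. Then every set $U$ satisfies $\mathbb E\sup_{a\in U}|X(a)|\lesssim\sup_{a\in U}\sum_{l\ge0}2^{l/2}\operatorname{dist}(a,U_l)$.

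Put $\tilde x=(x,1)$. For a fixed sample and a matrix $W$ with $d+1$ columns, define
$$\|W\|_*^2=\frac1n\sum_i\|W\tilde x_i\|_\infty^2 .$$
The next lemma adapts the usual chaining construction for ellipsoids. It avoids the factor $\ln n$ that Dudley's integral would introduce.

**Lemma A.1.** *There are finite sets $U_0=\{0\},U_1,\dots$ of $K\times(d+1)$ matrices, with $\ln|U_l|\lesssim2^l$, such that every $W$ with $\|W\|_F\le1$ satisfies*
$$\sum_{l\ge0}2^{l/2}\operatorname{dist}_*(W,U_l)\lesssim\ln^{5/2}(2K).$$

*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\frac1n\sum_i\tilde x_i\tilde x_i^\top$, padded with zeros. For $b\ge0$, let $\Pi_b$ project onto the eigenvectors with indices in $[2^b,2^{b+1})$, and put $t_b^2=2^b\lambda_{2^b}$. Then $\sum_bt_b^2\le2\sum_k\lambda_k\le4$.

Let $E_b$ be the Frobenius unit ball of the space $\{W:W=W\Pi_b\}$, which has dimension at most $K2^b$. On $E_b$ we have $\|W\|_*\le t_b2^{-b/2}$. A standard Gaussian $G$ in this space satisfies $\mathbb E\|G\|_*^2\lesssim t_b^2\ln2K$. By the dual Sudakov inequality and the volume bound, $E_b$ has a net of size at most $e^M$ and $\|\cdot\|_*$-radius at most
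$$Ct_b\min\Big\{\sqrt{\ln(2K)/M},\ \ 2^{-b/2}e^{-M/(K2^b)}\Big\}.$$

Let $U_l$ consist of all sums $\sum_{b<l}w_bY_b$, where $w_b\in\{1,\frac12,\dots,2^{-b}\}$ and $Y_b$ belongs to the net with $M=2^l/(l-b)^2$. Then $\ln|U_l|\le2^{l+1}+\ln l!\lesssim2^l$.

Given $W$, round each $\|W\Pi_b\|_F$ up to the nearest allowed value $w_b$, so that $\sum_bw_b^2\le6$. At stage $l$, approximate the blocks $b<l$ by their scaled nets and the other blocks by zero. Writing $k=l-b$, the sum in the lemma is at most
$$C\sum_bw_bt_b\Big[1+\sum_{k\ge1}\min\big\{k\sqrt{\ln2K},\ 2^{k/2}e^{-2^k/(Kk^2)}\big\}\Big].$$
Use the first term of the minimum for $k\le16+4\log_2K$. For larger $k$ we have $2^k/(Kk^2)\ge2^{k/4}$, so the second terms have a bounded sum. Finally, $\sum_bw_bt_b\le\sqrt{24}$ by Cauchy–Schwarz. □

We now prove Lemma 3.5 in three steps.

**Step 1: express the predictor through the two curves.** Fix admissible $p,\Theta,j,s$ and a point $x$. Let $u(v)=\vartheta(v)^\top\tilde x$ and $q_k=q_k^{p,\Theta}(x)$. We claim that
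$$q_j=\max_{a\in[e^{-\Lambda},1]}\ \min_{b\in[e^{-\Lambda},1]}\ \frac1{a+b}\int_{s-a}^{s+b}u(v)\,dv.\tag{5}$$

Let $q(v)$ equal $q_k$ on $J_k$, $-1$ on $[-1,0)$, and $1$ on $(1,2]$. This function is nondecreasing. Put $R(v)=\int_{-1}^v(u-q)$. By (3), $R$ is nonnegative at the endpoints of the $J_k$. It is piecewise linear and vanishes outside $(0,1)$, so $R\ge0$ on $[-1,2]$.

Let $[s-a^*,s+b^*]$ be the union of the $J_k$ with $q_k=q_j$. The second relation in (3) shows that $R$ vanishes at both of its ends. Also $1\ge a^*,b^*\ge p_j/4\ge e^{-\Lambda}$. For all admissible $a$ and $b$,
$$\int_{s-a^*}^{s+b}u=\int_{s-a^*}^{s+b}q+R(s+b)\ge(a^*+b)q_j,$$
$$\int_{s-a}^{s+b^*}u=\int_{s-a}^{s+b^*}q-R(s-a)\le(a+b^*)q_j .$$
This proves (5).

The average in (5) equals
$$\frac a{a+b}\,\Gamma_s^-(\ln\tfrac1a)^\top\tilde x+\frac b{a+b}\,\Gamma_s^+(\ln\tfrac1b)^\top\tilde x .$$
Let $A'=A+\lceil\log_2n\rceil\lesssim\Lambda$. Round the arguments of both curves down to the grid of depth $A'$. This changes (5) by at most $2\sqrt2\,\Lambda2^{-A'}\le3/n$.

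Each grid value of a curve is its initial value plus at most one increment of each depth. Let $W=W(p,\Theta,s)$, and let the rows of $W'$ be the increments of depths $A+1,\dots,A'$. By (4), $\|W'\|_F^2\le8\Lambda^22^{-A}\le8\Lambda^{-7}$. We conclude that
$$|q_j^{p,\Theta}(x)-\Psi(W\tilde x,W'\tilde x)|\le3/n$$
for a single function $\Psi$ that does not depend on $p,\Theta,j,s$. It satisfies $\Psi(0,0)=0$ and
$$|\Psi(z,z')-\Psi(\bar z,\bar z')|\le(A+2)\|z-\bar z\|_\infty+A'\|z'-\bar z'\|_\infty .$$

**Step 2: bound the gap at a given complexity.** For an integer $L\ge1$, let $Z_L$ be the supremum of $\operatorname{gap}(q_j^{p,\Theta})$ over admissible tuples with $\kappa\le L^2$, and let $Z_L=0$ if there are none. The gap is at most the absolute empirical deviation of $\phi_y(q(x))$ plus that of $q(x)$. After symmetrization, and up to an error $O(1/n)$, it suffices to bound the processes
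$$X(W,W')=\frac1n\sum_i\epsilon_i\,\psi_i\big(\Psi(W\tilde x_i,W'\tilde x_i)\big).$$
Here the $\epsilon_i$ are independent signs, and $\psi_i$ is $\phi_{y_i}$ for one process and the identity for the other.

By Hoeffding's inequality, the increments are subgaussian for the seminorm $n^{-1/2}((A+2)\|W\|_*+A'\|W'\|_*)$. The two matrices have at most $2^{A+2}$ and $2^{A'+2}$ rows. Apply generic chaining with products of the sets of Lemma A.1, scaled by $L$ and $\sqrt8\,\Lambda^{-7/2}$. This gives
$$\sqrt n\;\mathbb EZ_L\lesssim A^{7/2}L+(A')^{7/2}\Lambda^{-7/2}+1\lesssim A^{7/2}L .$$

**Step 3: combine the complexities.** Replacing one record changes $Z_L$ by at most $2/n$, so $\operatorname{Var}Z_L\le1/n$ by the Efron–Stein inequality. Define
$$Y=\sum_{L\ge1}\big(\sqrt n(Z_L-\mathbb EZ_L)-L^2/2\big)^+ .$$
Since $(z-t)^+\le z^2/(4t)$ for $t>0$, we have $\mathbb EY\le\sum_L1/(2L^2)\le1$. For any admissible tuple, take $L=\lfloor\sqrt\kappa\rfloor+1$. Then
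$$\sqrt n\operatorname{gap}(q_j^{p,\Theta})-A^3\kappa\le CA^{7/2}L+L^2/2-A^3(L-1)^2+Y .$$
The quadratic in $L$ is at most a constant times $A^4$. Taking the supremum and then the expectation proves the lemma. □

### A.6. Proof of Theorem 3.6

Let $Z_0=\sup_{\|\theta\|_2\le1}\operatorname{gap}(\theta)$. Symmetrization and contraction give $\mathbb EZ_0\lesssim1/\sqrt n$. Every $p_{t,j}$ is at least $1/(nm)\ge n^{-2}$, so Lemma 3.5 applies to every iterate.

By the subgradient inequality,
$$\widehat{\mathcal L}_{r_j}(q_{t,j})-\widehat{\mathcal L}_{r_j}(\theta_j^*)\le M_{t,j}-\langle\theta_j^*,G_{t,j}\rangle .$$
Passing to population risks adds at most $\pi_{t,j}+Z+Z_0$. Averaging over $t$ and using Jensen's inequality, we obtain
$$\mathcal E_{r_j}(\widehat q_j)\le Z+Z_0+\frac1T\sum_t\Big[\langle\theta_{t,j}-\theta_j^*,\widetilde G_{t,j}\rangle+\big(\langle\theta_j^*,\xi_{t,j}\rangle-\zeta_{t,j}\big)+\widetilde v_{t,j}\Big].\tag{6}$$
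We bound the expected maximum over $j$ of each of the three averages. Note that $\sigma\ge1$.

1. Gaussian concentration and a union bound give $\mathbb E\max_j\|\widetilde G_{t,j}\|_2^2\lesssim\sigma^2(d+\ln m)$. By Lemma 2.4, the first average contributes at most
$$\frac1{2\eta T}+C\eta\sigma^2(d+\ln m)\lesssim\frac{\sigma\sqrt{d+\ln m}}n .$$

2. The vectors $\theta_j^*$ are deterministic, and the noise is independent across rounds. For each $j$, the second average is thus a centered Gaussian with variance at most $2\sigma^2/T$. It contributes at most $2\sigma\sqrt{\ln m}/n$.

3. Condition on the dataset and on everything before round $t$. Put $v_j=M_{t,j}-\theta_{t,j}^\top G_{t,j}+\pi_{t,j}$. By Lemma 3.4,
$$|v_j|\le2+A^3(2+16\Lambda^2)/\sqrt n\le C .$$
Part 2 of Lemma 3.1 and Lemma 3.4 give $\sum_jp_{t,j}\mathbb Ev_j\le CA^4/\sqrt n$. Since $\|p_t-w_t\|_1\le2/n$, a bound of the same form holds with $w_t$ in place of $p_t$.

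   The difference $\widetilde v_{t,j}-v_j$ is a centered Gaussian with variance at most $2\sigma^2$, independent of $s_{t,j}$. Hoeffding's lemma, applied to the joint draw of $j\sim w_t$ and $s_{t,j}$, gives
$$\mathbb E\sum_jw_{t,j}e^{\beta\widetilde v_{t,j}}\le\exp\big(C\beta A^4/\sqrt n+C\beta^2\sigma^2\big).$$
The sum on the left is the factor by which the potential $\sum_j\exp(\beta\sum_{t'<t}\widetilde v_{t',j})$ changes in round $t$. The potential starts at $m$. Iterating and applying Jensen's inequality yields
$$\mathbb E\max_j\frac1T\sum_t\widetilde v_{t,j}\le\frac{\ln m}{\beta T}+C\beta\sigma^2+\frac{CA^4}{\sqrt n}\lesssim\frac{\sigma\sqrt{\ln2m}}n+\frac{A^4}{\sqrt n}.$$

Insert these bounds and Lemma 3.5 into (6). Since $\sigma/n\lesssim\ln(2m)/N$, the first claim follows.

For a predictor bounded by $1$, both $\mathcal L_r(q)$ and $\mathcal L_r(\theta_r^*)$ are $1$-Lipschitz in $r$. Rounding $r$ to the grid therefore adds at most $1/n$ to the excess risk. This proves (2). □

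### A.7. Proof of Corollary 3.7

Let $\Phi\in\mathbb R^{k\times d}$ have independent $\mathcal N(0,1/k)$ entries. Train and predict with the features $\mathsf P(\Phi x)$. Privacy holds for every fixed $\Phi$.

Fix $x$ and $t\in(0,1)$. With probability at least $1-2(3m+1)e^{-kt^2/8}$, the map $\Phi$ preserves the squared norms of $x$, of all $\theta_j^*$ and of all $\theta_j^*\pm x$ within a factor $1\pm t$. On this event, polarization shows that each inner product $\langle\theta_j^*,x\rangle$ changes by at most $t$. The two projections then divide it by a number in $[1,1+t]$. Hence
$$\max_j\big|\langle\mathsf P\Phi\theta_j^*,\mathsf P\Phi x\rangle-\langle\theta_j^*,x\rangle\big|\le2t .$$
The left side never exceeds $2$, so its expectation is at most $C\sqrt{\ln(2m)/k}$. For one fixed $j$, the same argument gives $C/\sqrt k$.

Apply the two theorems conditionally on $\Phi$, and compare with $\mathsf P\Phi\theta_j^*$. The losses are $1$-Lipschitz, so up to constants the privacy terms become
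$$\frac{h\sqrt k}N+\frac1{\sqrt k}\qquad\text{and}\qquad\frac{h\sqrt{k+h}}N+\sqrt{\frac hk}.$$
Take $k=\lceil N/h\rceil$ in the first case and $k=\lceil N/\sqrt h\rceil$ in the second. This gives $C\sqrt{h/N}$ when $N\ge h$, and $Ch^{3/4}/\sqrt N$ when $N\ge h^{3/2}$. For smaller $N$, the claims hold because every excess risk is at most $2$. □

### A.8. Proof of Theorem 3.8

We construct the instance with $B_x=B_\theta=\sqrt2$; rescaling changes only the constant. Put
$$D=d-1,\qquad\gamma=\frac1{4\sqrt d}\le\frac1{4m},\qquad H=\sum_{k=1}^{m-1}\frac1k\ge\ln m,\qquad\tau=\frac{D\sqrt H}{48n\varepsilon}.$$

**Step 1: reduce prediction to guessing signs.** Let $x$ be uniform on the $D$ points $x^l=(1,e_l)$. Each $l$ has a vector $z=z^l$ with $z_0=z_m=0$ and $|z_j|\le1/(4m)$. Given $x=x^l$, the response takes the following values for $j=1,\dots,m$:
$$r_j-\gamma\ \text{ with probability }\frac1{2m}-z_j+z_{j-1},\qquad r_j+\gamma\ \text{ with probability }\frac1{2m}.$$

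The conditional distribution function equals $r_j-z_j$ on $[r_j-\gamma,r_j+\gamma)$. It is below $r_j$ to the left of this interval and above $r_j$ to the right. The conditional risk at level $r_j$ thus has slope $-z_j$ on the interval and is minimized at $r_j+\gamma\operatorname{sign}z_j$. The vector $(r_j,(\gamma\operatorname{sign}z_j^l)_l)$ realizes all these minimizers and has norm at most $\sqrt2$.

Let $b_j^l$ be $(\widehat q_j(x^l)-r_j)/\gamma$, clipped to $[-1,1]$. Then
$$\frac1m\sum_j\mathcal E_{r_j}(\widehat q_j)\ge\frac\gamma{mD}\sum_l\big(\|z^l\|_1-\langle b^l,z^l\rangle\big).\tag{7}$$

**Step 2: choose the prior.** For $1\le k<m$, let $u_k(j)=\sin(\pi kj/m)$ and
$$v_k(j)=u_k(j)-u_k(j-1)=2\sin\frac{\pi k}{2m}\,\cos\frac{\pi k(j-1/2)}m .$$
As vectors indexed by $j=1,\dots,m$, the $u_k$ are orthogonal with squared norm $m/2$. The $v_k$ are orthogonal, have zero sum, and satisfy $\|v_k\|_2^2\le\pi^2k^2/(2m)$.

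Independently for each $l$, set
$$z=\tau\sum_k\alpha_kk^{-1/2}u_k,\qquad\alpha_k\text{ i.i.d. uniform on }[-1,1].$$
Since $H\le m$ and $Dm^2\le n\varepsilon$, we have $|z_j|\le2\tau\sqrt m\le1/(4m)$, as required.

Let $V_j=\sum_ku_k(j)^2/k$. Then $V_j\le H$ and $\sum_jV_j=mH/2$. Also $\mathbb Ez_j^2=\tau^2V_j/3$ and $\mathbb Ez_j^4\le3(\mathbb Ez_j^2)^2$. Hölder's inequality gives $\mathbb E|z_j|\ge\tau\sqrt{V_j}/3\ge\tau V_j/(3\sqrt H)$. Therefore
$$\mathbb E\|z\|_1\ge m\tau\sqrt H/6.\tag{8}$$

**Step 3: bound the correlation by privacy.** Fix $l$, condition on the parameters of the other groups, and drop the superscript. Let $b^{i,a}$ be the value of $b$ when record $i$ is replaced by $(x^l,r_a-\gamma)$. The probability of this point has derivative $-\tau k^{-1/2}v_k(a)/D$ in $\alpha_k$. Differentiating the product law of the sample gives
$$\partial_{\alpha_k}\mathbb E[\langle b,u_k\rangle\mid\alpha]=-\frac\tau{D\sqrt k}\sum_{i=1}^n\sum_{a=1}^mv_k(a)\,\mathbb E[\langle b^{i,a}-b,u_k\rangle\mid\alpha].$$
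Subtracting $b$ is allowed because $v_k$ has zero sum.

Put $\omega_k=(1-\alpha_k^2)/2$. Integration by parts gives $\mathbb E[\alpha_kF(\alpha)]=\mathbb E[\omega_k\partial_{\alpha_k}F(\alpha)]$ for every polynomial $F$. Hence
$$\mathbb E\langle b,z\rangle=-\frac{\tau^2}D\sum_{i,a}\mathbb E\big[f_a(b^{i,a})-f_a(b)\big],\qquad f_a(b)=\sum_k\frac{\omega_k}k\,v_k(a)\langle b,u_k\rangle.\tag{9}$$
For every $b\in[-1,1]^m$, the two orthogonality relations give
$$\sum_af_a(b)^2\le\frac14\cdot\frac{\pi^2}{2m}\sum_k\langle b,u_k\rangle^2\le\frac{\pi^2}{8m}\cdot\frac{m^2}2\le m .$$
In particular, $\sum_a|f_a(b)|\le m$ and $|f_a(b)|\le\sqrt m$.

Now condition on $\alpha$ and on the dataset. Under $(\varepsilon,\delta)$-DP, applying the definition to the positive and negative parts of $f_a$ gives
$$|\mathbb Ef_a(b^{i,a})-\mathbb Ef_a(b)|\le(e^\varepsilon-1)\mathbb E|f_a(b)|+2\delta\sqrt m .$$
Under $\varepsilon^2$-zCDP, the $\chi^2$-divergence between the two output laws is at most $e^{2\varepsilon^2}-1\le7\varepsilon^2$. The same difference is then at most $(7\varepsilon^2\,\mathbb Ef_a(b)^2)^{1/2}$.

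In both cases, the sum over $a$ is at most $4\varepsilon m$. Equation (9) gives
$$\mathbb E\langle b,z\rangle\le4\varepsilon mn\tau^2/D=m\tau\sqrt H/12 .$$

Combining this with (7) and (8), the risk averaged over the prior is at least
$$\frac{\gamma\tau\sqrt H}{12}\gtrsim\frac{\sqrt d\,\ln m}{n\varepsilon}.$$
Some distribution in the support of the prior has at least this risk. □
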